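# The Revenue Value of Waiting in Queues Offering Priority Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** An airline boards a continuum of customers through priced queues with strict priorities. The lowest queue is free, and any queue can be joined until boarding starts. If each queue is first-come-first-served (FCFS), customers race for position by arriving early. If each queue is ordered by lottery, nobody waits. We ask what the race is worth to the airline.

When the boarding cost is convex in the rank, we show that no way of ordering the individual queues earns more than $K$ times the best lottery revenue with the same number of queues. Here $K$ is the cost of the last position divided by the average cost of a position, the first position costing zero. The bound holds at all prices and under any correlation between the values of time and money. Two FCFS queues can approach it.

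Next, we bound the loss. Suppose that the boarding cost is linear, so that $K=2$, and that customers who care less about money care more about time. With no limit on the number of queues, the best FCFS revenue is then between $2\sqrt2-2$ and $2$ times the best lottery revenue. Both constants are sharp.

## 1 Introduction

Suppose that an airline sells several levels of boarding priority and keeps one FCFS line at the gate for each level. A passenger who wants a good seat can pay for a higher level, come early, or do both. This is the *airplane boarding game* of Talak, Manjunath and Proutiere [1]. They describe its equilibrium when the prices are suitably spaced, and they compute revenue maximizing prices.

The waiting in this game does not make anyone board sooner on average, and the airline could abolish it at no cost. It would only have to print a random sequence number on each boarding pass and call each priority level in that order. Arriving early would then be pointless. Does the airline have a financial reason to keep the race, and how large can that reason be?

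There are effects in both directions. The race makes a cheap queue unpleasant, which helps to sell an expensive one. It also makes the expensive queue unpleasant, and it lets a patient customer get a good position without paying. The balance depends on how the values of time and money vary together in the population.

In this paper we compare the two systems when each is priced optimally. We place no spacing condition on the prices, and we do not assume that the customers in a queue form an interval of types.

### 1.1 Preview of the Results

Throughout, the customers form a continuum, priorities are strict, the lowest queue is free, and no one is obliged to wait. Let $M$ be the best revenue from posting one price for a move from the last position to the first, if every buyer could be given that move. We assume that $M$ is finite. We call a population *ordered* if, as in [1], customers with a smaller weight on money have a larger weight on time.

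1. In Section 3 we set up the model and record the lottery revenue. For ordered populations we give prices that guarantee an explicit revenue in every FCFS equilibrium. These prices do not depend on the weights on time.

2. In Section 4 we bound the gain from the race. For a convex boarding cost $h$ with $h(0)=0$, the sharp factor is $K=h(1)/\int_0^1h$, for every number $L\ge2$ of queues. The upper bound covers all populations and all rules for ordering a queue. We also show that revenue never exceeds $2M$, and that three FCFS queues can approach $2M$ when $h$ is linear.

3. In Section 5 we bound the loss for ordered populations. For linear $h$, the sharp lower bound on the ratio of FCFS revenue to lottery revenue is $1/2$ with two queues and $2\sqrt2-2\approx0.83$ with an unlimited number. For any $h$, an airline that keeps the race only in the free queue can earn at least the lottery revenue. For nonconvex $h$ we determine the largest possible gain from FCFS up to a factor of four.

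The proofs are collected in the appendices.

## 2 Related Work

The strategic choice of arrival times was introduced to queueing theory in [2]. The concert queueing game [3] is a fluid version, and [4] is a survey. Our model is that of [1], and the arrival times in Lemma 2 extend the formulas found there. That paper considers only FCFS queues and does not compare them with a lottery.

Selling priority without a race is well understood. Gershkov and Winter [5] study priority classes with random order inside a class. Loertscher and Muir [6] and Xiao [7] find revenue optimal mechanisms for a fixed stock of qualities and for positional goods. Our Lemma 1 is a form of the ironing calculation of Myerson [8] on which those two papers build, and we do not claim it as new.

Immorlica, Stoddard and Syrgkanis [9] study status classes in which every member is treated as the last of her class. FCFS has the same effect when all customers have the same weight on time, so the sum in Lemma 3 corresponds to their model. Lemma 3 shows that this sum remains a lower bound when the weights differ and the population is ordered.

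Waiting lines were modelled as auctions in [10] and compared with lotteries in [11, 12]. Those comparisons concern the customers' surplus when no positions are sold for money. Corvalan [13] studies who gains when a paid line is added to a free one.

That a seller can profit by degrading a product or imposing delay is also known [7, 14, 15]. Yang [16] shows that such costly instruments are useless under one direction of correlation in preferences and can be useful under the other. The closest quantitative result that we know is due to Liu, Shan and Wang [17]. They show that a seller of identical items who attaches compulsory waiting times to $k$ prices can earn up to $k$ times the fixed price revenue, and no more.

In these works the seller sets the delay. In the boarding game the delays arise from competition among the customers. We show that the gain is then bounded independently of the number of prices, and we find its exact value for convex boarding costs.

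## 3 Multiple Queues: Boarding With and Without a Race

There is a unit mass of customers and there are $L\ge2$ queues, with prices $0=P_0<P_1<\dots<P_{L-1}$. Higher numbered queues board first. A customer chooses a queue $l$ and a waiting time $t\ge0$. Her rank $r\in[0,1]$ is the mass of customers who board before her, and her cost is

$$h(r)+nt+mP_l .$$

The boarding cost $h$ is continuous and strictly increasing, and is normalized so that $h(0)=0$ and $h(1)=1$. The multiple queue model of [1] has $h(r)=r$. A waiting cost $ng(t)$, with $g$ an increasing bijection of $[0,\infty)$, reduces to ours when time is measured by $g$.

A *population* is a probability distribution of weights $(m,n)\in(0,\infty)^2$. A customer would pay $1/m$ to move from the last position to the first. For $0<y\le1$ define

$$w(y)=\max\{a\ge0:\Pr(1/m\ge a)\ge y\},\qquad f(y)=y\,w(y),\qquad M=\sup_y f(y).$$

The function $w$ is nonincreasing, left continuous, and positive on $(0,1)$. The function $f$ is the usual revenue curve. We assume that $M<\infty$.

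**Definition 1.** A population is *ordered* if its customers can be labelled by a uniformly distributed $y\in(0,1)$ so that $1/m(y)=w(y)$ and $n(y)$ is nonincreasing.

The populations in the multiple queue model of [1] are ordered, with $y$ the fraction of customers of higher type.

A *profile* is a joint distribution of customers and choices $(l,t)$. Let $y_l$ be the mass in queues $l$ and above, so that $y_0=1$ and $y_L=0$. The revenue is

$$\sum_{l=1}^{L-1}(y_l-y_{l+1})P_l=\sum_{l=1}^{L-1}y_l\,(P_l-P_{l-1}). \tag{1}$$

A *rule* orders the customers inside each queue, possibly using arrival times and randomization. Let $H_l(t)$ be the expected boarding cost of the choice $(l,t)$ under a given rule and profile. Strict priority implies that

$$h(y_{l+1})\le H_l(t)\le h(y_l)\qquad\text{for all }l\text{ and all }t\ge0. \tag{2}$$

This is the only property of a general rule that we use. The *FCFS* rule orders each queue by arrival time and breaks ties uniformly at random. The *lottery* orders each queue uniformly at random.

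**Definition 2.** A profile is a *Nash equilibrium* (NE) if almost every customer's choice minimizes $H_l(t)+nt+mP_l$.

Let $R_L$ be the supremum of the FCFS revenue over all price vectors with at most $L$ queues and all their NE. Let $R_L^0$ be the same quantity for the lottery. We write $R_\infty$ and $R_\infty^0$ for the suprema over $L$.

A *partition* $\mathbf z$ with $k$ cuts is a sequence $1=z_0>z_1>\dots>z_k>z_{k+1}=0$. Let $f_{\mathbf z}$ be the function that equals $f$ at $z_1,\dots,z_k$, vanishes at $0$ and $1$, and is linear between consecutive points.

**Lemma 1.** $R_L^0=\sup_{\mathbf z}\int_0^1f_{\mathbf z}\,dh$, where $\mathbf z$ ranges over partitions with at most $L-1$ cuts.

*Proof.* See Appendix A. ∎

We now turn to FCFS and an ordered population. Suppose that customer $y$ joins queue $l$ with probability $q_l(y)$. If the more patient customers come first, her rank in that queue is

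$$r_l(y)=y_{l+1}+\int_y^1q_l(z)\,dz .$$

Let $\nu_l$ be the Stieltjes measure of the continuous nondecreasing function $-h\circ r_l$.

**Lemma 2.** Let the population be ordered, and let customer $y$ wait $T_l(y)=\int_0^y\nu_l(dz)/n(z)$ when she joins queue $l$. Under FCFS, $T_l(y)$ minimizes $H_l(t)+n(y)t$, and the minimum is

$$C_l(y)=h(y_{l+1})+\int_0^1\min\Big\{1,\frac{n(y)}{n(z)}\Big\}\,\nu_l(dz). \tag{3}$$

Moreover, every price vector has a FCFS NE.

*Proof.* See Appendix B. ∎

The existence statement is a routine application of Schmeidler's theorem [18]. We need it only to ensure that our guarantees are not vacuous.

**Lemma 3.** Let the population be ordered and let $\mathbf z$ have $k$ cuts. Offer $k+1$ queues with

$$P_l-P_{l-1}=w(z_l)\,[h(z_{l-1})-h(z_l)] .$$

Then every FCFS NE has $y_l\ge z_l$ for all $l$. Its revenue is therefore at least

$$\sum_{l=1}^kf(z_l)\,[h(z_{l-1})-h(z_l)]. \tag{4}$$

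*Proof.* See Appendix C. ∎

## 4 Revenue Gains from Waiting

In this section the population need not be ordered, and the rule is arbitrary. A customer who moves up one queue can at best go from the back of the lower queue to the front of the higher one. If the queues were sorted by willingness to pay, this would bound each price step. The next lemma gives the resulting revenue bound without any sorting assumption.

**Lemma 4.** Under any rule, the revenue of any NE with $L$ queues is at most the supremum of

$$U(\mathbf z)=\sum_{i=1}^kf(z_i)\,[h(z_{i-1})-h(z_{i+1})]$$

over partitions with $k\le L-1$ cuts.

*Proof.* See Appendix D. ∎

**Theorem 1.** Let $h$ be convex and let $K=1/\int_0^1h(r)\,dr$.

(a) For every population and every rule, every NE with $L$ queues has revenue at most $KR_L^0$. In particular, $R_L\le KR_L^0$.

(b) For every $\eta>0$ there is an ordered population with $R_2\ge(K-\eta)R_\infty^0$. Its function $w$ is smooth and strictly decreasing, and $n$ may be any positive nonincreasing function.

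*Proof.* The argument has four steps.

1. We write $U(\mathbf z)=2\int f_{\mathbf z}\,dh_{\mathbf z}$, where $h_{\mathbf z}$ interpolates $h$ linearly on $\mathbf z$.
2. We replace $f_{\mathbf z}$ by its least concave majorant. This corresponds to a lottery with no more queues, and it is a nonnegative combination of tent functions.
3. We use the convexity of $h$ to prove the bound for each tent.
4. For (b), we apply Lemma 3 to a population whose revenue comes from a small group of wealthy customers.

Appendix E gives the details. ∎

Thus the race can at most double the revenue when $h$ is linear. For $h(r)=r^p$ with $p\ge1$, the sharp factor is $p+1$. The race can be most valuable when only the last positions are bad, as when luggage space runs out near the end of boarding. Under a lottery, a customer in the free queue rarely gets such a position. Under FCFS she is sure to get one unless she waits.

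Lemma 1 shows that $R_\infty^0\le M$. One might expect $M$ to bound the FCFS revenue as well, since it treats every buyer as first and every other customer as last. The next theorem shows that it does not.

**Theorem 2.**

(a) For every $h$, every population and every rule, the revenue of an NE is at most $2M$. With two queues it is at most $M$.

(b) Let $h(r)=r$. For every $\eta>0$ there is an ordered population, with smooth and strictly monotone weights, for which $R_3\ge(2-\eta)M$.

*Proof.* See Appendix F. ∎

### 4.1 Discussion

In the example for Theorem 2(b), almost everyone joins the middle queue. The poorer members of that queue are also the more patient, so they reach its front and get the most for their payment. The wealthiest customers would be at its back, and they pay a second time to pass it. Nearly the whole range of positions is thus sold twice.

The right to arrive at the last moment, expressed in (2), is essential. Take $h(r)=r$, $m(y)=y$ and $n(y)=1/y$, so that $M=1$. Suppose that the airline could offer each rank $x\in(0,1]$ at price $(1-x)/(2x)$ with a *compulsory* wait of $x(1-x)/2$. Customer $y$ would then have cost

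$$x+\frac{1-x}{2}\Big(\frac yx+\frac xy\Big)\ge1,$$

with equality at $x=y$. Choosing $x=y$ is therefore optimal, and the revenue $\int_0^1(1-y)/(2y)\,dy$ is infinite. With voluntary waiting the same population yields at most $2$.

## 5 Revenue Losses from Waiting

We now ask how much the race can cost the airline. Let $f^*(y)=\sup_{z\le y}f(z)$.

**Theorem 3.** Let the population be ordered.

(a) For every $h$ and $L$,

$$R_L\ge\int_0^1f^*\,dh-\frac ML .$$

This bound is approached, in every NE, by prices that do not depend on $n$.

(b) For every $h$, we have $R_\infty\ge R_\infty^0/2$. If $f$ is concave, then $R_\infty\ge R_\infty^0$.

(c) If $h(r)=r$, then $R_\infty\ge(2\sqrt2-2)R_\infty^0$ and $R_2\ge R_2^0/2$. Neither constant can be improved, even for smooth and strictly monotone weights.

*Proof.* See Appendix G. ∎

Theorems 1 and 3 together answer our question for the game of [1].

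**Corollary 1.** For $h(r)=r$ and every ordered population,

$$2\sqrt2-2\le\frac{R_\infty}{R_\infty^0}\le2\qquad\text{and}\qquad\frac12\le\frac{R_2}{R_2^0}\le2 .$$

All four constants are sharp.

The airline can avoid the loss by removing the race from the paid queues.

**Proposition 1.** Let the population be ordered. Use FCFS in queue $0$ and a lottery in every other queue. For every partition $\mathbf z$ with $k\ge1$ cuts, there are prices for $k+1$ queues and an NE with revenue strictly greater than $\int f_{\mathbf z}\,dh$. Hence the best revenue of this rule with at most $L$ queues is at least $R_L^0$.

*Proof.* See Appendix H. ∎

### 5.1 Extension to General Boarding Costs

For $0<x<1$, let $A(x)$ and $B(x)$ be the averages of $h$ over $[0,x]$ and $[x,1]$. Define

$$\kappa=\sup_{0<x<1}\frac{1-A(x)}{B(x)-A(x)} .$$

This is finite because the ratio extends continuously to $[0,1]$.

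**Theorem 4.** For every $h$, every population and every $L$, we have $R_L\le4\kappa R_L^0$. The supremum of $R_\infty/R_\infty^0$ over ordered populations is at least $\kappa$.

*Proof.* See Appendix I. ∎

### 5.2 Discussion

We illustrate the results with the first population in Table 2 of [1], whose types are uniform on $[0,20]$. In the units used there, $h(r)=r$ and

$$w(y)=\frac1{0.05-y-\log(1-y)} .$$

The following values are numerical and are not used in any proof.

| System | Revenue |
|---|---|
| Lottery, two queues | 1.43 |
| Continuum of priced grades, $\int_0^1 f$ | 1.67 |
| Lottery, any number of queues | 1.71 |
| FCFS, two queues, guaranteed by Lemma 3 with $z_1=0.21$ | 2.19 |
| FCFS, two, three and four queues, as reported in [1] | 2.26, 2.46, 2.50 |

With two queues the race raises revenue by about 58%, which is far more than the gain from adding queues. In [1] a continuum of priced grades is regarded as extracting the maximum revenue. The table shows that it is not an upper bound for FCFS queues, since a continuum of grades removes the race.

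The ordering assumption cannot be dropped from Theorem 3. Let $h(r)=r$. Give a mass $\varepsilon$ of wealthy customers the weights $(m,n)=(\varepsilon,\varepsilon)$, and give the others the weights $(1/\varepsilon,1)$. Then $R_2^0=M/2\ge1/2$.

In a FCFS NE no customer's cost exceeds $1$, so the others pay at most $\varepsilon$ and wait at most $1$. A wealthy customer can join the highest queue that they use and wait just over $1$. Her equilibrium cost is therefore at most $2\varepsilon+\varepsilon^2$, and she pays at most $2+\varepsilon$. The revenue is at most $3\varepsilon$, whatever the number of queues.

## 6 Concluding Discussion

In the boarding game with linear costs and an ordered population, waiting at the gate can account for up to half of the airline's priority revenue. With enough queues, keeping it can cost no more than about 17% of the lottery revenue. An airline that assigns positions to paying customers and leaves the rest to queue need lose nothing. A revenue maximizing operator may therefore keep a waiting line that it could remove at no cost.

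Two constants are left undetermined. One is the exact worst case loss for linear $h$ and a fixed number $L\ge3$ of queues. Theorem 3 and its proof, with $R_\infty^0\ge M/2$, give $R_L\ge(2\sqrt2-2-2/L)R_\infty^0$. The other is the exact largest gain for nonconvex $h$, which Theorem 4 places between $\kappa$ and $4\kappa$.

## Appendix A: Proof of Lemma 1

We use the following *step test* here and later. Suppose that everyone uses an optimal waiting time for her queue. Suppose also that, for each $l\ge1$, the customers in queues $l$ and above weakly prefer queue $l$ to queue $l-1$, and all others weakly prefer queue $l-1$ to queue $l$. Then each customer's cost weakly decreases up to her own queue and weakly increases after it, so the profile is an NE.

Fix $\mathbf z$ and let $h_i$ be the average of $h$ over $[z_{i+1},z_i]$. Integration by parts gives

$$\int_0^1f_{\mathbf z}\,dh=\sum_{i=1}^kf(z_i)(h_{i-1}-h_i). \tag{5}$$

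Sort the customers by decreasing $1/m$, and put the quantiles $(z_{i+1},z_i]$ in queue $i$ with $t=0$. Set $P_i-P_{i-1}=w(z_i)(h_{i-1}-h_i)$. The step test holds, and by (1) the revenue equals (5).

Conversely, take a lottery NE with positive revenue. Delete its empty paid queues and renumber, so that $1=y_0\ge y_1>\dots>y_k>0$. Let $h_i$ be the expected boarding cost in queue $i$, with $h_0=1$ if queue $0$ is empty. Put

$$\sigma_i=\frac{P_i-P_{i-1}}{h_{i-1}-h_i}.$$

Customers in queue $i\ge1$ have $1/m\ge\sigma_i$. If $i<k$, they also have $1/m\le\sigma_{i+1}$. Hence $\sigma_i$ is nondecreasing, and the whole mass $y_i$ in queues $i$ and above has $1/m\ge\sigma_i$.

It follows that $\sigma_i\le w(y_i)$, so the revenue is at most $\sum_if(y_i)(h_{i-1}-h_i)$. If $y_1<1$, this has the form (5). If $y_1=1$, it is the limit of (5) as $z_1\uparrow1$, because $f$ is left continuous. ∎

## Appendix B: Proof of Lemma 2

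The function $T_l$ is finite, continuous and nondecreasing on $(0,1)$, with $T_l(0+)=0$. It is constant on an interval exactly when $r_l$ is, that is, when queue $l$ receives no mass from that interval. So there are no ties of positive mass, and waiting $T_l(z)$ in queue $l$ gives rank $r_l(z)$.

If customer $y$ waits $T_l(z)$ instead of $T_l(y)$, her cost changes by the oriented integral

$$\int_y^z\Big(\frac{n(y)}{n(u)}-1\Big)\nu_l(du).$$

This is nonnegative for both $z>y$ and $z<y$, since $n$ is nonincreasing. The cost of $t=0$ is the limit of these costs as $z\downarrow0$. The cost of any $t\ge T_l(1-)$ is at least their limit as $z\uparrow1$. Thus $T_l(y)$ is optimal. Its cost $h(r_l(y))+n(y)T_l(y)$ equals (3), because $h(r_l(y))=h(y_{l+1})+\nu_l((y,1))$.

For existence we use Theorem 1 of [18]. It concerns players in the unit interval with finitely many actions. Suppose that the payoff of each action is measurable in the player and, for each player, continuous in the strategy profile $q$ in the weak topology of $L^1$. Then there is a measurable $q$ in which almost every player mixes only over optimal actions.

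We apply this to the costs $C_l(y)+m(y)P_l$, which are measurable in $y$. The weak topology on strategy profiles is metrizable, so it suffices to check continuity along sequences. If $q^{(i)}\to q$ weakly, the masses $y_l^{(i)}$ converge. The 1-Lipschitz functions $r_l^{(i)}$ converge pointwise and hence uniformly, and so do the functions $h\circ r_l^{(i)}$. The integrand in (3) is bounded and monotone in $z$, so integration by parts shows that $C_l(y)$ converges. The resulting $q$, with the times $T_l$, is an NE. ∎

## Appendix C: Proof of Lemma 3

We first note a property of every FCFS NE, for any population. No positive mass chooses the same pair $(l,t)$, since arriving slightly earlier would then reduce the boarding cost by a fixed amount. Consequently,

$$\text{the ranks in queue }l\text{ are uniformly spread over }[y_{l+1},y_l]. \tag{6}$$

Suppose that the lemma fails, and let $l\ge1$ be the smallest index with $y_l<z_l$. Then some queue $j<l$ contains a positive mass of labels from $(0,z_l)$.

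The function $C(y)=\inf_t\{H_j(t)+n(y)t\}$ is nonincreasing. For $0<\eta<y_j-y_{j+1}$, the set

$$I=\{y:C(y)\ge h(y_j-\eta)\}$$

is therefore an initial interval of $(0,1)$. By (6), queue $j$ contains a positive mass of labels from $I$, namely those of its last $\eta$ customers. One of the intervals $I$ and $(0,z_l)$ contains the other, so queue $j$ contains a positive mass of labels that lie in both.

Such a customer has $1/m\ge w(z_l)$ and does not prefer the choice $(l,0)$. By (2),

$$h(y_j-\eta)+mP_j\le h(y_l)+mP_l .$$

Since $y_j-\eta\ge y_l$, this gives $P_l-P_j\ge w(z_l)[h(y_j-\eta)-h(y_l)]$. Let $\eta\downarrow0$ and use $y_j\ge z_j$ and $y_l<z_l$. We obtain

$$P_l-P_j>w(z_l)[h(z_j)-h(z_l)]\ge\sum_{i=j+1}^lw(z_i)[h(z_{i-1})-h(z_i)]=P_l-P_j,$$

a contradiction. The bound (4) now follows from (1). ∎

## Appendix D: Proof of Lemma 4

We may assume that the revenue is positive. For a nonempty queue $j$, let $a_j$ be the essential infimum of $1/m$ among its customers. They do not prefer $(l,0)$ for any $l<j$, and their waiting costs are nonnegative. Hence (2) gives

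$$P_j-P_l\le a_j\,[h(y_l)-h(y_{j+1})]\qquad(l<j). \tag{7}$$

We group the paid queues into blocks. Put $j_0=0$ and $z_0=1$. Given $j_{i-1}$, put $z_i=y_{j_{i-1}+1}$, and stop if $z_i=0$. Otherwise let $j_i$ minimize $a_j$ over the nonempty queues $j>j_{i-1}$. This produces

$$1=z_0\ge z_1>\dots>z_k>z_{k+1}=0,\qquad k\le L-1.$$

The mass $z_i$ above queue $j_{i-1}$ has $1/m\ge a_{j_i}$, so $a_{j_i}\le w(z_i)$. Also $y_{j_{i-1}}\le z_{i-1}$ and $y_{j_i+1}=z_{i+1}$. By (7),

$$P_{j_i}-P_{j_{i-1}}\le w(z_i)\,[h(z_{i-1})-h(z_{i+1})].$$

The mass $z_i-z_{i+1}$ in queues $j_{i-1}+1,\dots,j_i$ pays at most $P_{j_i}$ per customer. The revenue is therefore at most

$$\sum_{i=1}^k(z_i-z_{i+1})P_{j_i}=\sum_{i=1}^kz_i\,(P_{j_i}-P_{j_{i-1}}), \tag{8}$$

which is at most $U(\mathbf z)$. If $z_1=1$, this value of $U$ is the limit of its values at partitions with $z_1\uparrow1$. ∎

## Appendix E: Proof of Theorem 1

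**Part (a).** By Lemma 4, it suffices to show that $U(\mathbf z)\le KR_L^0$ when $\mathbf z$ has at most $L-1$ cuts. Let $h_{\mathbf z}$ be the piecewise linear interpolant of $h$ at $z_0,\dots,z_{k+1}$. Regrouping terms gives

$$U(\mathbf z)=\sum_{i=0}^k[f_{\mathbf z}(z_i)+f_{\mathbf z}(z_{i+1})]\,[h(z_i)-h(z_{i+1})]=2\int_0^1f_{\mathbf z}\,dh_{\mathbf z}.$$

Let $\phi$ be the least concave majorant of $f_{\mathbf z}$. It equals $f_{\mathbf z'}$ for a partition $\mathbf z'$ whose cuts are among those of $\mathbf z$. By Lemma 1, $\int\phi\,dh\le R_L^0$.

Since $\phi$ is concave and vanishes at $0$ and $1$,

$$\phi=\sum_x\lambda_x\Lambda_x,\qquad\Lambda_x(y)=\min\Big\{\frac yx,\frac{1-y}{1-x}\Big\},\qquad\lambda_x\ge0. \tag{9}$$

Here $x$ ranges over the cuts of $\mathbf z'$, and $\lambda_x$ is $x(1-x)$ times the drop in the slope of $\phi$ at $x$. It is now enough to prove that

$$2\int\Lambda_x\,dh_{\mathbf z}\le K\int\Lambda_x\,dh\qquad\text{for every cut }x\text{ of }\mathbf z. \tag{10}$$

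Write $A$ and $B$ for the averages of $h$ over $[0,x]$ and $[x,1]$. Integration by parts gives $\int\Lambda_x\,dh=B-A$, and the analogous formula holds for $h_{\mathbf z}$.

The function $h_{\mathbf z}$ is convex, lies above $h$, and agrees with $h$ at $x$ and $1$. Its average over $[0,x]$ is thus at least $A$, and its average over $[x,1]$ is at most $(h(x)+1)/2$. Hence

$$2\int\Lambda_x\,dh_{\mathbf z}\le1+d,\qquad\text{where }d=h(x)-2A.$$

Convexity and $h(0)=0$ give $d\ge0$. Next, two applications of Jensen's inequality give

$$xB+(1-x)A\ge x\,h\Big(\frac{1+x}2\Big)+(1-x)\,h\Big(\frac x2\Big)\ge h(x).$$

Therefore

$$\frac1K=xA+(1-x)B\le A+B-h(x)=B-A-d .$$

As $K\ge1$, we conclude that $(1+d)/K\le1/K+d\le B-A$. This proves (10).

**Part (b).** For $0<a<1$, take $w(y)=y^{a-1}(1-y)$. Then $f(y)\le1-y$, so $f_{\mathbf z}(y)\le1-y$ for every $\mathbf z$. By Lemma 1,

$$R_\infty^0\le\int_0^1(1-y)\,dh(y)=\frac1K .$$

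Lemmas 2 and 3, with the single cut $z_1=a$, give $R_2\ge a^a(1-a)(1-h(a))$. This tends to $1$ as $a\downarrow0$. ∎

## Appendix F: Proof of Theorem 2

**Part (a).** Bounding $f$ by $M$ makes the sum in Lemma 4 telescope:

$$U(\mathbf z)\le M\,[1+h(z_1)-h(z_k)].$$

The right side is at most $2M$, and it equals $M$ when $k=1$.

**Part (b).** Let $m(y)=y$ and $n(y)=y^{-p}$ with $p>0$. Then $f\equiv1$ and $M=1$. Fix $0<a<1/2$ and put

$$(y_0,y_1,y_2,y_3)=(1,\,1-a,\,a,\,0).$$

Assign the labels $(y_{l+1},y_l]$ to queue $l$, with the waiting times of Lemma 2. Let $\psi(u)=\min\{1,u^p\}$ and $\Psi(u)=\int_0^u\psi$. By (3),

$$C_l(y)=y_{l+1}+\int_{y_{l+1}}^{y_l}\psi(z/y)\,dz .$$

For $l=1,2$, write $(\alpha,\beta,\gamma)=(y_{l+1},y_l,y_{l-1})$ and $u=1/y$. The most that customer $y$ would pay to move from queue $l-1$ to queue $l$ is

$$D_l(y)=\frac{C_{l-1}(y)-C_l(y)}{y}=(\beta-\alpha)u+\Psi(\gamma u)-2\Psi(\beta u)+\Psi(\alpha u).$$

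Since $\psi$ is nondecreasing with values in $[0,1]$, the derivative of this expression in $u$ is at least

$$\beta-\alpha+(\gamma-2\beta)\psi(\beta u)\ge\min\{\beta-\alpha,\ \gamma-\beta-\alpha\}.$$

The quantity $\gamma-\beta-\alpha$ is $0$ for $l=1$ and $1-2a$ for $l=2$. So the derivative is nonnegative, and $D_l$ is nonincreasing in $y$.

Set $P_l-P_{l-1}=D_l(\beta)$. We have

$$\beta D_l(\beta)=\gamma-\alpha-\int_\alpha^\beta(z/\beta)^p\,dz .$$

This is at least $\gamma-\beta>0$, so the prices increase strictly. The step test holds, so the profile is an NE. The last display is also at least $\gamma-\alpha-\beta/(p+1)$. Summing over $l=1,2$ and using (1), the revenue is at least

$$2-2a-\frac1{p+1}.$$

Now let $a\downarrow0$ and $p\to\infty$. ∎

## Appendix G: Proof of Theorem 3

**Part (a).** For $j=1,\dots,L-1$, let $\zeta_j$ be the infimum of the set $\{z\in(0,1):f(z)>jM/L\}$. This set is nonempty because $f$ is left continuous at $1$. Choose a point $u_j$ in it, and define

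$$s(y)=\max\{f(u_j):u_j\le y\},$$

where the maximum of the empty set is $0$.

The jump points of $s$ form a partition with at most $L-1$ cuts, and for this partition (4) equals $\int s\,dh$. Outside the intervals $[\zeta_j,u_j]$, the inequality $f^*(y)>jM/L$ implies $y>u_j$, and hence $s(y)>jM/L$. So $s\ge f^*-M/L$ outside these intervals.

Choosing each $u_j$ close to $\zeta_j$ makes the $dh$-measure of these intervals arbitrarily small. Lemmas 2 and 3 now give the claim. In particular, $R_\infty\ge\int f^*\,dh$.

**Part (b).** Let $a<b$ be consecutive points of a partition $\mathbf z$, and put $\alpha=f_{\mathbf z}(a)$ and $\beta=f_{\mathbf z}(b)$. Let $y=a+\theta(b-a)$ with $0<\theta<1$. Then $f^*(y)\ge\alpha$. Also $f(y)\ge y\,w(b)\ge\theta\beta$, because $y\ge\theta b$. Thus

$$f^*(y)\ge\max\{\alpha,\theta\beta\},\qquad f_{\mathbf z}(y)=(1-\theta)\alpha+\theta\beta. \tag{11}$$

It follows that $f^*\ge f_{\mathbf z}/2$. This is the classical comparison between a nondecreasing function with nonincreasing $f^*(y)/y$ and its concave majorant. If $f$ is concave, then $f^*\ge f\ge f_{\mathbf z}$. Both claims follow from part (a) and Lemma 1.

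**Part (c), the bounds.** We average (11) over $\theta$. If $\alpha\ge\beta$, then $f^*\ge f_{\mathbf z}$ on $(a,b)$. Otherwise put $c=\alpha/\beta$. The average of $f^*$ is at least $\beta(1+c^2)/2$, and the average of $f_{\mathbf z}$ is $\beta(1+c)/2$. The identity

$$1+c^2-(2\sqrt2-2)(1+c)=(c+1-\sqrt2)^2 \tag{12}$$

then gives $\int f^*\ge(2\sqrt2-2)\int f_{\mathbf z}$. This proves the first bound.

For two queues, Lemma 1 gives $R_2^0=M/2$. Lemma 3 with the cut $y/2$ gives

$$R_2\ge f(y/2)(1-y/2)\ge f(y)/4$$

for every $y$. Hence $R_2\ge M/4$.

**Part (c), sharpness.** Fix a small $\varepsilon>0$, and let $n$ be smooth and strictly decreasing with values in $[1-\varepsilon,1]$. Consider any FCFS NE and any nonempty queue $l$.

By (6), this queue contains customers with rank arbitrarily close to $y_l$. Their choices are optimal and they have $n\le1$, so $\inf_t\{H_l(t)+t\}\ge y_l$. Consequently every customer in this queue has

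$$H_l(t)+nt\ge(1-\varepsilon)y_l\ge y_l-\varepsilon .$$

Her total cost is at most $1$, since she could choose $(0,0)$. Therefore

$$P_l\le(1-y_l+\varepsilon)/m\qquad\text{for almost every customer in queue }l. \tag{13}$$

For two queues, take $w$ smooth and strictly decreasing with values in $[1-\varepsilon,1]$. Then (13) gives $R_2\le1/4+\varepsilon$, while $R_2^0\ge(1-\varepsilon)/2$. So the constant $1/2$ is sharp.

For an unlimited number of queues, put $c=\sqrt2-1$. Choose a smooth and strictly decreasing $w$ such that

$$w\le c/\varepsilon,\qquad w(\varepsilon)\le1,\qquad w(1)\ge1-\varepsilon,\qquad f(x)\ge c-\varepsilon\ \text{ for some }x<\varepsilon .$$

Lemma 1, with the cuts $z_1\uparrow1$ and $z_2=x$, gives

$$R_\infty^0\ge\frac{(1-\varepsilon)^2+c-\varepsilon}{2}.$$

Call the labels $y>\varepsilon$ poor and the others wealthy. In a FCFS NE, let $j$ be the highest queue with a positive mass of poor customers. By (13), the poor pay in total at most

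$$\varepsilon+\sum_{l\le j}(y_l-y_{l+1})(1-y_l)\le\varepsilon+y_j(1-y_j)+\int_{y_j}^1(1-y)\,dy=\varepsilon+\frac{1-y_j^2}{2}.$$

Also by (13), $P_j\le2$. A wealthy customer does not prefer $(j,0)$, so she pays at most $P_j+cy_j/\varepsilon$. The wealthy thus pay in total at most $2\varepsilon+cy_j$. Maximizing over $y_j$ gives

$$R_\infty\le\frac{1+c^2}{2}+3\varepsilon .$$

As $\varepsilon\downarrow0$, the ratio of these bounds tends to $(1+c^2)/(1+c)$, which equals $2\sqrt2-2$ by (12). ∎

## Appendix H: Proof of Proposition 1

Use the assignment of Appendix A, with the waiting times of Lemma 2 in queue $0$. The optimality of those times was proved one queue at a time, so it holds here too. By (3), $C_0(y)\le1$, with equality for $y\le z_1$.

Set $P_1=w(z_1)(1-h_1)$ and keep the other price increments of Appendix A. Then $w(y)(C_0(y)-h_1)$ is at least $P_1$ for $y\le z_1$ and at most $P_1$ for $y>z_1$. The comparisons between paid queues are unchanged, so the step test holds. The revenue exceeds (5) by $f(z_1)(1-h_0)>0$. ∎

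## Appendix I: Proof of Theorem 4

Take a FCFS NE with positive revenue. We repeat the construction of Appendix D with a different choice of $j_i$.

By (6), the customers with rank in $(z_i/2,z_i)$ have mass $z_i/2$, and they are all in queues above $j_{i-1}$. For each queue containing a positive mass of them, take the essential infimum of $1/m$ over those customers. Let $j_i$ be a queue for which this infimum is smallest. The smallest value is at most $w(z_i/2)$.

The selected customers in queue $j_i$ have rank at least $b_i=\max\{z_i/2,z_{i+1}\}$, and they do not prefer $(j_{i-1},0)$. Hence

$$P_{j_i}-P_{j_{i-1}}\le w(z_i/2)\,[h(z_{i-1})-h(b_i)].$$

By (8), the revenue is at most

$$2\sum_{i=1}^kf(z_i/2)\,[h(z_{i-1})-h(b_i)].$$

Let $\mathbf u$ be the partition with cuts $z_1/2,\dots,z_k/2$. Let $\phi$ be the least concave majorant of $f_{\mathbf u}$, and write it as in (9). The function

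$$\bar\phi(y)=\sum_x\lambda_x\min\{y/x,1\}$$

is nondecreasing and at least $\phi$. So $\bar\phi\ge f(z_i/2)$ on $(b_i,z_{i-1})$. Each point lies in at most two of these intervals, because $b_i\ge z_{i+1}$. The revenue is therefore at most

$$4\int\bar\phi\,dh=4\sum_x\lambda_x(1-A(x))\le4\kappa\sum_x\lambda_x(B(x)-A(x))=4\kappa\int\phi\,dh\le4\kappa R_L^0 .$$

For the lower bound, fix $x$ and take an ordered population with $w(y)=\Lambda_x(y)/y$. Its revenue curve $\Lambda_x$ is concave, so Lemma 1 gives $R_\infty^0=B(x)-A(x)$. Theorem 3(a) gives $R_\infty\ge1-A(x)$. Taking the supremum over $x$ completes the proof. ∎
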